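# On the Distribution of Generalization Error in a Uniform Universe

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a three-step proof of Wolpert's 1992 theorem that, when all target functions fitting a training set are equally likely, off-training set error has the same binomial distribution for every hypothesis function. The proof starts from the definitions and yields the exact distribution, for any finite output space and any deterministic or stochastic generalizer. Its only calculation is the expansion of one product. It needs no preliminary lemma, no enumeration of agreement patterns, and no facts about independent random variables. The same product also proves the companion result for uniformly chosen hypothesis functions.

## 1. Introduction

### 1.1 The context of this paper

A learner sees some values of an unknown function and must guess the others. Wolpert [1] proved that success on the values seen cannot, without further assumptions, be linked to success on the rest. His Theorem 1 does this by finding the whole distribution of the error when all candidate functions are equally likely. It is an early "no free lunch" theorem. See [2, 3] for later versions and [4] for a critical survey.

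The proof in [1] is a count, preceded by a conditional independence lemma and a general formula for the error distribution. The short modern accounts concern one unseen input at a time. Lattimore and Hutter [5] obtain the mean error from the uniformity of each unseen output, and Ebtekar, Hutter, and Sutherland [6] count the functions having a prescribed unseen output. The simplest proof of the full theorem known to me is the folklore extension of these arguments, which treats the unseen outputs as independent rolls of a fair die.

The proof below uses a generating function. That device is classical: the polynomial involved is, up to the order of its coefficients, the weight enumerator of the space of all words over an alphabet. Over a finite field, its formula is the zero-code case of MacWilliams' identity [7]. I claim only the resulting arrangement of the proof, which uses no result from the references.

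### 1.2 The issues addressed

1. How little is needed to prove Theorem 1 of [1] at full strength?
2. What is saved relative to the counting and die-rolling proofs?
3. Do the accompanying results of [1] follow as quickly?

### 1.3 Synopsis

Section 2 fixes the setting and answers (1). Section 3 answers (2). Section 4 answers (3), and is not needed for the main theorem.

## 2. The distribution of off-training set error

### 2.1 The event space

Let $X$ and $Y$ be finite sets of sizes $n$ and $r$. A *training set* $\theta$ is a list of $m$ input-output pairs with distinct inputs, where $0<m<n$. Write $\theta_X$ for its set of inputs, and $f\supset\theta$ if the function $f:X\to Y$ passes through all its pairs.

We are given a distribution $P$ on triples $(f,h,\theta)$, where the *target* $f$ and the *hypothesis* $h$ are functions from $X$ to $Y$. The two standing assumptions of [1] are as follows.

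- **(A)** There is no noise: $P(f,h,\theta)=0$ unless $f\supset\theta$.
- **(B)** The generalizer sees only the data: $P(h\mid f,\theta)$, wherever defined, does not vary with $f$.

With $\delta$ the Kronecker delta, put

$$Z(f,h)=\sum_{x\notin\theta_X}\delta(f(x),h(x)).$$

The *error* is $1-Z(f,h)/(n-m)$. Its possible values are $E=1-z/(n-m)$ for $z=0,\dots,n-m$, and $E$ and $z$ are always related in this way below. All conditioning events are taken to have positive probability, and $0^0=1$.

### 2.2 The main theorem

**Theorem 1 (Wolpert).** *If $P(f\mid\theta)$ is the same for all $f\supset\theta$, then*

$$P(E\mid h,\theta)=\binom{n-m}{z}\frac{(r-1)^{n-m-z}}{r^{\,n-m}}.\tag{2.1}$$

**Proof.** No factor of $P(f,h,\theta)=P(\theta)\,P(f\mid\theta)\,P(h\mid f,\theta)$ varies with $f\supset\theta$, so $P(E\mid h,\theta)$ is the fraction of these $f$ having $Z(f,h)=z$. Choosing such an $f$ means choosing one $y\in Y$ for each $x\notin\theta_X$, so by the distributive law

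$$\sum_{f\supset\theta}t^{Z(f,h)}=\prod_{x\notin\theta_X}\ \sum_{y\in Y}t^{\delta(y,h(x))}=(t+r-1)^{n-m}.\tag{2.2}$$

The required fraction is the coefficient of $t^z$ divided by the value at $t=1$, which is (2.1) by the binomial theorem. ∎

### 2.3 Why a priori reasoning cannot link the two errors

The impossibility claim in the abstract of [1] follows at once. Let $s$ be the number of pairs of $\theta$ through which $h$ passes.

**Corollary.** *Let $f$ be uniform over all functions, and let the $m$ training inputs be drawn in any way that is independent of $f$. Then for every generalizer the error is independent of $(h,\theta)$, and in particular of $s$.*

**Proof.** For each $f\supset\theta$, the probability $P(f,\theta)$ is $r^{-n}$ times the probability of drawing the input list of $\theta$. Thus Theorem 1 applies to every $\theta$. The right side of (2.1) involves neither $h$ nor $\theta$. ∎

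These distributions satisfy (A) and (B). Hence no argument from those assumptions alone can establish a correlation between $s$ and the error.

## 3. Comparison with earlier proofs

### 3.1 Arguments about a single unseen input

The statements quoted from [5, 6] are weaker than Theorem 1. Uniformity of each unseen output fixes the mean error, but it does not fix the distribution of the error.

**Example.** Let $Y=\{0,1\}$ and $n-m=2$. Given $\theta$, let the unseen outputs be $00$ or $11$, each with probability $1/2$. Each output is uniform, and every hypothesis has mean error $1/2$. Yet the guess $00$ is perfect half the time, whereas the guess $01$ is never perfect.

### 3.2 Arguments giving the full distribution

The proof in [1] has four stages:

1. Deduce $P(f\mid h,\theta)=P(f\mid\theta)$ from (B), in its appendix A.
2. Express $P(E\mid h,\theta)$ as a sum weighted by this posterior.
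3. Reindex the sum and count the tuples with $z$ agreements.
4. Determine the normalizing constant.

The die-rolling proof, started from the same assumptions, also has four:

1. Show that $f$ remains uniform once $h$ is given.
2. Show that a uniform element of a product set has independent uniform coordinates.
3. Deduce that the agreement indicators are independent trials with success probability $1/r$.
4. Derive or quote the distribution of the number of successes in such trials.

The first sentence of the proof in section 2.2 does the work of stages 1 and 2 in the first list, and of stage 1 in the second. It reads what is needed directly from the chain rule. All the remaining stages are replaced by (2.2), which removes $h$, counts the favorable targets, and supplies the normalization at the same time. The only facts used are the chain rule, the distributive law, and the binomial theorem.

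The saving over the die-rolling proof is modest, since that proof is already short and both rest on the product structure of the set of targets. A reader who takes its stages 2–4 as known will find the two about equally long. The simplification is that those three facts need not be proved or quoted.

## 4. The accompanying results

In this section $P(f\mid\theta)$ is arbitrary. Since $P(h\mid\theta)$ is an average of the numbers $P(h\mid f,\theta)$, which are all equal by (B), it is their common value. Therefore

$$P(f,h\mid\theta)=P(f\mid\theta)\,P(h\mid\theta).\tag{4.1}$$

### 4.1 The inner product formula

Let $S(f,h)$ count the agreements of $f$ and $h$ on $\theta_X$. For $f\supset\theta$ this is the quantity $s$ of section 2.3. Summing (4.1) over the pairs with prescribed $s$ and $z$, and dividing by $P(s\mid\theta)$, gives

$$P(E\mid s,\theta)=\sum_{f,h}P(f\mid\theta)\,P(h\mid\theta)\,\frac{\delta(S(f,h),s)\,\delta(Z(f,h),z)}{P(s\mid\theta)}.$$

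The last factor is symmetric in $f$ and $h$. This is equation (3.3) of [1].

### 4.2 Uniformly chosen hypothesis functions

Section 3.2 of [1] shows, by a separate manipulation of a quotient of sums, that $s$ is also uninformative when the hypothesis is uniform. The product in (2.2) gives this together with the exact distribution.

**Theorem 2.** *If $P(h\mid\theta)=r^{-n}$ for all $h$, then $P(E\mid s,\theta)$ equals the right side of (2.1).*

**Proof.** Fix $f\supset\theta$. Expanding as in (2.2), with one factor for each $x\in X$, gives

$$\sum_h u^{S(f,h)}\,t^{Z(f,h)}=(u+r-1)^m\,(t+r-1)^{n-m}.$$

Multiply by $r^{-n}P(f\mid\theta)$ and sum over $f$. By (4.1), $P(s,E\mid\theta)$ is the coefficient of $u^st^z$ in

$$\left(\frac{u+r-1}{r}\right)^{m}\left(\frac{t+r-1}{r}\right)^{n-m}.$$

Setting $t=1$ shows that $P(s\mid\theta)$ is the coefficient of $u^s$ in the first factor. Dividing by it leaves the coefficient of $t^z$ in the second factor. ∎

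### 4.3 The probability of a perfect guess

Exactly one target $f_h\supset\theta$ agrees with $h$ everywhere outside $\theta_X$. By (4.1),

$$P(E=0\mid\theta)=\sum_h P(h\mid\theta)\,P(f_h\mid\theta)\le\max_f P(f\mid\theta).$$

Equality holds if the generalizer always guesses an $h$ for which $f_h$ is a most probable target. This is Theorem 2 of [1].

## 5. Conclusion

The answers to the three issues of section 1.2 are:

1. Wolpert's theorem follows in full from the chain rule and the expansion of $(t+r-1)^{n-m}$.
2. This removes the conditional independence lemma and the separate count from the original proof, and the theory of independent trials from the folklore proof.
3. The same expansion in two variables handles uniformly chosen hypotheses. The inner product formula and the optimal guess follow directly from (4.1).
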